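# Antipodes are not free below the Kerdock budget

Claude

*Autonomous unpublished manuscript*

**Sharp asymptotic quadrature risk for infinite-width ReLU kernels with $\alpha d^2$ nodes, $0<\alpha\le 1/2$, in dimension $d=4^m$**

## Abstract

Mutually unbiased bases (MUBs) minimize infinite-width ReLU quadrature risk among equal-weight antipodal unions of orthonormal bases [1]. We ask how much can be gained outside that class, allowing arbitrary nodes, weights of either sign, and gradient evaluations. The depth is fixed, $d\to\infty$ through powers of four, and the number of nodes is $N\sim\alpha d^2$.

For every depth and every $0<\alpha\le1/2$, we prove that the least possible risk is
$$\frac1N\Big(\sum_{k\ge4}a_k-2\alpha a_4+o(1)\Big),$$
where the $a_k$ are the Taylor coefficients of the kernel. An equal-weight rule attains it. The rule takes one sign from each line of a set of Kerdock bases and adds $o(N)$ nodes that cancel the third moment.

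The antipodal MUB rule is asymptotically optimal among antipodal rules for $0<\alpha\le1$, yet it is beaten by a constant factor for every $\alpha<1$. For $1/2<\alpha\le1$ we give upper and lower bounds that in general differ. The lower bound has an explicit form in every dimension. For the 65,536-node, depth-32 rule of [1], it evaluates numerically to a possible gain of only about 0.3%.

**Central contribution.** An antipodal pair cancels odd moments at the price of doubling the even ones. Up to half the Kerdock budget, the odd moments of degrees one and three can instead be cancelled at vanishing cost, and nothing further can be saved to leading order.

**Claim boundary.** The results concern quadrature for the infinite-width kernel. They do not constrain estimators that read the network weights. Kerdock bases, their shortening, Hermite-interpolation bounds and trace inequalities are existing tools, credited in Section 1.3.

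## 1. What was left open

The theorem of [1] assumes equal weights, complete orthonormal blocks and antipodal pairs. This raises three questions:

1. Can other nodes, other weights, or gradients reduce the risk?
2. Which assumption is responsible for any loss?
3. How much room remains at the budget used in [1]?

### 1.1 Risk and comparison class

The depth-$L$ kernel is $K_L=T^{\circ L}$, where [2]
$$T(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{\pi}=\frac1\pi+\frac t2+\frac{t^2}{2\pi}+\frac{t^4}{24\pi}+\cdots. \tag{1}$$
The omitted terms are even and have positive coefficients. Thus $K_L=\sum a_kt^k$ with $a_k\ge0$, $a_0>0$ and $K_L(1)=K_L'(1)=1$. We set $K_0(t)=t$.

An *$N$-node rule* is a functional
$$Qf=\sum_{i=1}^N\big(w_if(u_i)+\xi_i^\top\nabla f(u_i)\big),$$
where $u_i\in S^{d-1}$, $w_i\in\mathbb R$ and $\xi_i\perp u_i$. An *equal-weight rule* has $w_i=1/N$ and $\xi_i=0$.

Let $\sigma$ be the uniform probability measure on the sphere. For a power series $G=\sum g_kt^k$, write
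$$E_G(Q)=\sum_kg_k\|Q(u^{\otimes k})\|^2,\qquad \langle G\rangle=E_G(\sigma).$$
So $E_G(Q)$ is $Q$ applied to $G(u^\top u')$ in both variables. For a random function with second-moment kernel $K$, the mean squared integration error is
$$\mathcal D(Q)=E_K(Q-\sigma). \tag{2}$$
Let $\mathcal D^*(N)$ be its infimum over all $N$-node rules. For kernels other than $K_L$, gradient terms are allowed only when $K'(1)<\infty$.

### 1.2 The optimal risk

Put
$$H(t)=\sum_{k\ge4}a_kt^{k-4},\qquad S=H(1),\qquad \delta=H(-1),\qquad M(\alpha)=S+\delta-2\alpha a_4. \tag{3}$$
For $L=1$ let $\omega=\delta-a_4$. For $L\ge2$ let
$$\omega=K_{L-2}(1/\pi)-K_{L-2}(\kappa)-\frac{K_{L-2}'(\kappa)}{48\pi},\qquad \kappa=\frac{7-\pi}{4\pi}. \tag{4}$$

> **Theorem 1. The cost of antipodes.** Fix $L\ge1$ and $0<\alpha\le1$. Let $d\to\infty$ through powers of four, with $N/d^2\to\alpha$. For the kernel $K_L$ we have $0\le\omega<\delta$, and the following hold.
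>
> **(a)** Every rule whose node set is closed under negation has $N\mathcal D\ge M(\alpha)-o(1)$. When $N=2Bd$, the equal-weight antipodal union of $B$ MUBs has $N\mathcal D\to M(\alpha)$.
>
> **(b)** If $\alpha\le1/2$, then
> $$N\mathcal D^*(N)\to S-2\alpha a_4=M(\alpha)-\delta.$$
>
> **(c)** If $1/2\le\alpha\le1$, then
> $$M(\alpha)-2(1-\alpha)\delta-(2\alpha-1)\omega-o(1)\le N\mathcal D^*(N)\le M(\alpha)-\Big(\frac1\alpha-1\Big)\delta+o(1).$$
>
> The upper bounds in (b) and (c) come from equal-weight rules.

### 1.3 Closest earlier results

For equal weights and absolutely monotone potentials, Hermite interpolation gives the standard linear programming energy bounds [5, 6]. In that setting our lower bound for $\alpha\le1/2$ is a bound of this known kind. Kerdock codes were known to attain the leading term of the energy [7], and sums of distances for codes of size about $d^2$ are estimated in [8]. The optimality theorems for Kerdock spherical codes in [9] concern complete MUB systems.

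Shortened Kerdock codes supply non-antipodal configurations of two particular sizes: $d^2/2$ points in dimension $d-1$, and $d^2/4$ points in dimension $d-2$ [10]. They are the starting point of our construction. The new step is a repair of the third moment that works for every fixed $\alpha$.

For signed weights we build on Vybíral's variant of the Schur product theorem [11] and its use for sums of squares [12]. A related projection argument appears in [13]. Some such structure is needed, because nonnegativity and positive definiteness of a kernel do not imply the inequality [14]. We show that the deep ReLU kernel has the required structure at every depth.

## 2. Lower-bound mechanism

### 2.1 From ReLU composition to a cone

Let $\mathcal C$ be the cone of series
$$G(t)=\sum_{i,j\ge0}c_{ij}\,t^{2i}(1+t)^j,\qquad c_{ij}\ge0,\quad G(1)<\infty.$$
Let $\mathcal A\subset\mathcal C$ consist of those using only $i=0$. Both cones are closed under products and under sums that converge at $t=1$.

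They are also closed under the shift $DG=(G-G(0)-G'(0)t)/t^2$. Indeed, $D$ divides each term with $i\ge1$ by $t^2$, and
$$D(1+t)^j=\sum_{l=0}^{j-2}(j-1-l)(1+t)^l.$$
Note that $H=D^2K$.

**Lemma 1.** *For $K=K_L$ with $L\ge1$, we have $0\le\omega<\delta$ and $H-(\delta-\omega)\in\mathcal C$.*

*Proof.* For $L=1$, the series $H$ is even with nonnegative coefficients, and its constant term is $a_4=\delta-\omega>0$.

Let $L\ge2$ and put $z=1+t$. We have $T(-1)=T'(-1)=0$ and
$$T''(t)=\frac{1}{\pi\sqrt2}\,z^{-1/2}(1-z/2)^{-1/2}.$$
Integrating twice shows that $T$ is $z^{3/2}$ times a power series in $z$ with positive coefficients. By monotone convergence this holds on all of $0\le z\le2$. Hence $T^2\in\mathcal A$.

Write $T=1/\pi+t/2+t^2/(2\pi)+2e(t)$. The series $e(t)=t^4/(48\pi)+\cdots$ is even and has nonnegative coefficients. Direct expansion gives
$$\frac1\pi+\frac T2-e=\kappa+\frac{\pi-2}{4\pi}z+\frac{z^2}{4\pi}\in\mathcal A.$$
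By (1), the rest of $K_2=T\circ T$ is a positive combination of $T^2,T^4,\dots$. Therefore $K_2=P+e$ with $P\in\mathcal A$ and $P(-1)=\kappa$. Also $K_2(-1)=1/\pi$.

Set $F=K_{L-2}$. Rearranging series with nonnegative coefficients gives
$$H=D^2(F\circ P)+\sum_{l\ge1}\frac{F^{(l)}(P)}{l!}\,\frac{e^l}{t^4}.$$
The first term lies in $\mathcal A$, so its coefficient $c_{00}$ equals its value at $-1$. Call this value $c\ge0$. The sum lies in $\mathcal C$. Its value at $-1$ is $F(1/\pi)-F(\kappa)$, and its term $l=1$ contributes $F'(\kappa)/(48\pi)$ to $c_{00}$.

Thus $\delta=c+F(1/\pi)-F(\kappa)$, and $H$ has an expansion in $\mathcal C$ with
$$c_{00}=c+\frac{F'(\kappa)}{48\pi}=\delta-\omega>0.$$
Finally, $\omega\ge0$ because members of $\mathcal C$ are nonnegative at $-1$. ∎

### 2.2 From the cone to projections

Put $\eta=1/d$, with $d\ge2$.

**Lemma 2.** *Let $g=(t^2-\eta)^2G$ with $G\in\mathcal C$, and assume $G'(1)<\infty$ if gradients are used. Every $N$-node rule with total weight $W=\sum w_i$ satisfies*
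$$E_g(Q)\ge g(1)W^2/N.$$

*Proof.* We have $\|Q(u^{\otimes k})\|^2=O(k+1)$, or $O(1)$ without gradients. The expansion of $G$ can therefore be summed termwise, and it suffices to treat
$$g(t)=\Big(\frac{t^2-\eta}{1-\eta}\Big)^2\,t^{2i}\,\Big(\frac{1+t}2\Big)^j.$$

We claim that there is a smooth family of orthogonal projections $P_u$, of constant rank $r$, with
$$\operatorname{tr}(P_uP_{u'})=r\,g(u^\top u').$$
Tensor products reduce the claim to the three kinds of factor:

- For the first factor, project onto the unit vector $(uu^\top-\eta I)/\sqrt{1-\eta}$ in the space of matrices.
- For $t^2$, take $uu^\top$.
- For $(1+t)/2$, take $\tfrac12(I+\sum_ku_k\Gamma_k)$, where $\Gamma_1,\dots,\Gamma_d$ are anticommuting Hermitian involutions. This is Tsirelson's representation of inner products [15].

Let $\Pi$ project onto the sum of the ranges of the $P_{u_i}$. Its rank is at most $Nr$, and $\Pi P=P\Pi=P$ for the projection $P$ at any node. A tangential derivative at that node satisfies $\dot P=P\dot P+\dot PP$, so
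$$\operatorname{tr}(\Pi\dot P)=2\operatorname{tr}(P\dot P)=\operatorname{tr}\dot P=0.$$
The Hermitian matrix $X=Q(P_u)$ therefore has $\operatorname{tr}(\Pi X)=rW$. It also has $\operatorname{tr}X^2=rE_g(Q)$. Cauchy–Schwarz gives $r^2W^2\le Nr\cdot rE_g(Q)$. ∎

### 2.3 A bound in every dimension

> **Theorem 2. Lower bound for arbitrary rules.** Let $K=\sum a_kt^k$ have $a_k\ge0$, $a_0>0$ and $K(1)<\infty$. Suppose $\gamma\ge0$ and $H-\gamma\in\mathcal C$. For $d\ge2$ define
> $$H_d=\sum_{n\ge0}(n+1)\eta^nD^nH,\qquad g=(t^2-\eta)^2(H_d-\gamma),\qquad \Lambda=\frac{g(1)}N-\langle g\rangle.$$
> With $q=\langle K\rangle$, every $N$-node rule satisfies
> $$\mathcal D(Q)\ge\frac{q\Lambda}{q+\Lambda}. \tag{5}$$

*Proof.* For $i\ge0$,
$$t^{2i}=\eta^i+i\eta^{i-1}(t^2-\eta)+(t^2-\eta)^2\sum_{n=0}^{i-2}(n+1)\eta^nt^{2(i-2-n)}.$$
Apply this identity, and its product with $t$, to every term of $K$. The result is
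$$K=p_3+\gamma(t^2-\eta)^2+g, \tag{6}$$
where $p_3$ is a nonnegative combination of $1$, $t$, $t^2-\eta$ and $t(t^2-\eta)$.

The kernel $t^2-\eta$ is the inner product of $uu^\top-\eta I$ with $u'u'^\top-\eta I$. Hence $K-g$ is positive semidefinite on the sphere, and $\langle K-g\rangle\ge a_0$. Rotational invariance gives
$$E_{K-g}(Q)-W^2\langle K-g\rangle=E_{K-g}(Q-W\sigma)\ge0.$$

Since $D$ preserves $\mathcal C$, we have $H_d-\gamma\in\mathcal C$, so Lemma 2 applies to $g$. Adding the two estimates yields
$$\mathcal D(Q)=E_K(Q)-2Wq+q\ge(q+\Lambda)W^2-2qW+q.$$
Here $q+\Lambda\ge a_0>0$. Minimizing over $W$ proves (5). ∎

For the asymptotics, use
$$\langle t^4\rangle=\frac3{d(d+2)},\qquad\langle(t^2-\eta)^2\rangle=\frac{2(d-1)}{d^2(d+2)},\qquad\langle t^6\rangle=O(d^{-3}).$$
Uniformly on $[-1,1]$ we have $H_d=H+O(1/d)$, and the even part of $H$ is $a_4+O(t^2)$. Therefore, when $N/d^2\to\alpha$,
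$$N\Lambda\to(S-\gamma)-2\alpha(a_4-\gamma). \tag{7}$$
The factor $q/(q+\Lambda)$ tends to one.

### 2.4 Where the MUB rule stands

Consider the antipodal union of $B$ MUBs, so that $N=2Bd$. It integrates cubics exactly, and $p_3$ contributes nothing to its risk.

Each node has inner product $1$ with one node, $-1$ with one node, and $0$ with $2(d-1)$ nodes. Its remaining inner products are $\pm\sqrt\eta$, where the last two terms of (6) vanish. This gives the exact identity
$$N\big(\mathcal D(\mathrm{MUB})-\Lambda\big)=g(-1)+2(d-1)g(0)+2\gamma(1-\eta)\Big(1-\frac N{d(d+2)}\Big). \tag{8}$$
For $\gamma=0$, the right side tends to $\delta$. To leading order, the whole gap comes from the antipode of each node.

## 3. The matching rule

> **Theorem 3. Equal-weight construction.** Let $K$ have nonnegative Taylor coefficients and $K(1)<\infty$. Fix $0<\alpha\le1$, and let $d=4^m\to\infty$ with $N/d^2\to\alpha$. There are random equal-weight $N$-node rules, whose law does not depend on $K$, such that
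> $$N\,\mathbb E\mathcal D\le S-2\alpha a_4+\max(0,\,2-1/\alpha)\,\delta+o(1).$$

The proof occupies Sections 3.1–3.4.

### 3.1 Kerdock bases with one sign

Let $\mathbb F$ be the field with $d/2=2^{2m-1}$ elements, with trace $\operatorname{Tr}$ to $\mathbb F_2$. Index the coordinates of $\mathbb R^d$ by $V=\mathbb F\times\mathbb F_2$. For $s\in\mathbb F$, the Kerdock quadratic form is
$$f_s(x,i)=\sum_{k=1}^{m-1}\operatorname{Tr}\big((sx)^{2^k+1}\big)+i\operatorname{Tr}(sx).$$
For $v=(x,i)$ and $w=(y,j)$, its polar form $\beta_s(v,w)=f_s(v)+f_s(w)+f_s(v+w)$ is
$$\beta_s(v,w)=\operatorname{Tr}\big(s(\sqrt{xy}+iy+jx)\big)+\operatorname{Tr}(sx)\operatorname{Tr}(sy). \tag{9}$$

As $\ell$ ranges over the linear functionals on $V$, the vectors
$$d^{-1/2}\big((-1)^{f_s(v)+\ell(v)}\big)_{v\in V}$$
form an orthonormal basis $\mathcal B_s$. We use the classical fact that these $d/2$ bases are mutually unbiased [3; 4, Ch. 15].

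Order $\mathbb F$ lexicographically with respect to any $\mathbb F_2$-basis. Put
$$n=\min\big(d,\lfloor(1-d^{-1/10})N/d\rfloor\big),\qquad \tau=1-nd/N.$$
Then $n/d\to\alpha$ and $d^{-1/10}\le\tau=o(1)$. Set $B_2=\max(0,n-d/2)$ and $B_1=n-2B_2$, so that $B_1+B_2\le d/2$.

**Algorithm 1 · One-signed Kerdock rule**

1. Let $I$ be the first $B_1$ elements of $\mathbb F$. Take the vectors of $\mathcal B_s$ for $s\in I$, and give coordinate $0$ of each an independent random sign.
2. For the next $B_2$ values of $s$, take $\mathcal B_s\cup-\mathcal B_s$.
3. Add $\tau N$ independent nodes from the law $\lambda$ of Section 3.3.
4. Give every node weight $1/N$.

Let $\mu$ be the expected empirical probability measure of the $nd$ nodes from steps 1 and 2. Averaging over $\ell$ and the signs shows that $\mu$ has mean zero and second-moment matrix $\mathrm{Id}/d$.

For third moments, a cubic monomial with a repeated index has mean zero, since $u_v^2=1/d$. For a three-element set $A\subset V$, put $m_A=\int\prod_{v\in A}u_v\,d\mu$. The same averaging shows that $m_A=0$ unless $A=\{v,w,v+w\}$ with all three elements nonzero. In that case
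$$m_A=\frac1{nd^{3/2}}\sum_{s\in I}(-1)^{\beta_s(v,w)}. \tag{10}$$

### 3.2 The cubic defect is sparse

The next estimate is the reason for choosing $I$ as an initial segment.

**Lemma 3.** *For every $v\in V$,*
$$\sum_{A\ni v}|m_A|\le\Delta:=\frac{4\log_2d}{n\sqrt d}.$$

*Proof.* Put $\widehat I(\zeta)=\sum_{s\in I}(-1)^{\operatorname{Tr}(s\zeta)}$. The binary expansion of $B_1$ splits $I$ into at most $\log_2d$ affine subspaces. For each affine subspace, the absolute values of the corresponding character sums add up to $|\mathbb F|$. Hence
$$\|\widehat I\|_1\le\tfrac d2\log_2d.$$

For bits $b$ and $c$,
$$(-1)^{bc}=\tfrac12\big(1+(-1)^b+(-1)^c-(-1)^{b+c}\big).$$
Applying this to the last term of (9) gives
$$\Big|\sum_{s\in I}(-1)^{\beta_s(v,w)}\Big|\le\frac12\sum_{k,l\in\{0,1\}}\big|\widehat I(\sqrt{xy}+kx+ly)\big|.$$

If $x\ne0$, the map $y\mapsto\sqrt{xy}+ly$ is additive and its kernel has at most two elements. Summing over $w=(y,j)$ then gives at most $8\|\widehat I\|_1$.

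If $v=(0,1)$, then $\beta_s(v,w)=\operatorname{Tr}(sy)$, and the sum over $w$ is $2\|\widehat I\|_1$. If $v=0$, every $m_A$ with $v\in A$ vanishes. Now use (10). ∎

### 3.3 A vanishing fraction of nodes cancels it

Each repair node has three enlarged coordinates, whose signs are correlated against one of the moments $m_A$.

By Lemma 3, $\sum_A|m_A|\le d\Delta/3$. Define probabilities $p_A$ on three-element sets by assigning mass $3|m_A|/(d\Delta)$ to each $A$ and spreading the remaining mass uniformly. The inclusion probabilities then satisfy
$$\rho_v:=\sum_{A\ni v}p_A\le6/d,\qquad\sum_v\rho_v=3.$$

Put $h=d^{-1/8}$ and $r_v=1/d-h^2\rho_v$. For large $d$ we have $0\le r_v\le1/d$. Set $\theta_A=0$ if $m_A=0$, and otherwise set
$$\theta_A=-\frac{(1-\tau)\,m_A}{\tau\,p_A\prod_{v\in A}\sqrt{r_v+h^2}}. \tag{11}$$
Then
$$|\theta_A|\le\frac{d\Delta}{3\tau h^3}=O(d^{-1/40}\log d),$$
which is at most one for large $d$.

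To sample $z\sim\lambda$, first draw $A$ with probability $p_A$. Next draw signs $\varepsilon\in\{\pm1\}^V$ with density $1+\theta_A\prod_{v\in A}\varepsilon_v$ relative to uniform signs. Finally put
$$z_v=\varepsilon_v\sqrt{r_v+h^2\mathbf 1_{v\in A}}.$$
Since $\sum_vr_v=1-3h^2$, the vector $z$ has length exactly one.

**Lemma 4.** *The measure $\nu=(1-\tau)\mu+\tau\lambda$ agrees with $\sigma$ on all polynomials of degree at most three. Moreover, $E_{t^4}(\lambda)=O(d^{-2})$.*

*Proof.* Given $A$, the product of the signs over any nonempty set other than $A$ has mean zero. Also $\mathbb Ez_v^2=r_v+h^2\rho_v=1/d$. Thus $\lambda$ has the same first and second moments as $\sigma$. Its only nonzero third moments are
$$\mathbb E\prod_{v\in A}z_v=p_A\theta_A\prod_{v\in A}\sqrt{r_v+h^2}=-\frac{1-\tau}{\tau}\,m_A.$$
This proves the first claim.

Take independent $z,z'\sim\lambda$, drawn with sets $A,A'$. Given these sets, the signs $\varepsilon_v\varepsilon_v'$ have joint density at most two. The fourth-moment bound for sums of independent signs gives
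$$\mathbb E(z^\top z')^4\le6\,\mathbb E\Big(\sum_vz_v^2z_v'^2\Big)^2.$$
We also have
$$\sum_vz_v^2z_v'^2\le\frac{1+3h^2}d+h^4|A\cap A'|,\qquad \mathbb E|A\cap A'|^2\le3\sum_v\rho_v^2\le\frac{54}d.$$
Since $h^8=1/d$, the second claim follows. ∎

### 3.4 Risk accounting

Let $G=t^4H$, and write $\|\cdot\|_G$ for the seminorm $\sqrt{E_G(\cdot)}$. We bound three contributions.

**Kerdock nodes.** In $E_G(\mu)$, each node paired with itself contributes at most $S/(nd)^2$. The $2B_2d$ ordered antipodal pairs each contribute $\delta/(nd)^2$.

Every other pair has $|t|\le d^{-1/2}+2/d$, where $|G(t)|\le a_4d^{-2}+O(d^{-5/2})$. Since $\langle G\rangle\ge3a_4/(d(d+2))$, we obtain
$$N\|\mu-\sigma\|_G^2=N\big(E_G(\mu)-\langle G\rangle\big)\le S+\frac{2B_2}n\delta-2\alpha a_4+o(1). \tag{12}$$
Here $2B_2/n\to\max(0,2-1/\alpha)$.

**Repair nodes.** We have $|G(t)|\le St^4$, so Lemma 4 gives $\|\lambda-\sigma\|_G^2\le E_G(\lambda)=O(1/N)$. The same lemma removes all terms of degree at most three from the risk of $\nu$. Hence
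$$\sqrt{E_K(\nu-\sigma)}=\|\nu-\sigma\|_G\le\|\mu-\sigma\|_G+O(\tau N^{-1/2}). \tag{13}$$

**Sampling noise.** The nodes are independent, and their expected empirical measure is $\nu$. So $\mathbb E\mathcal D$ equals $E_K(\nu-\sigma)$ plus $N^{-2}$ times the sum of the nodes' variances in the feature space of $K$.

A node from step 1 has variance $(K(1)-K(1-2/d))/2=o(1)$. A node from step 2 has variance zero. Each of the $\tau N$ repair nodes has variance at most $K(1)$. The total contribution is $o(1/N)$.

Together with (12) and (13), this proves Theorem 3. ∎

### 3.5 Proof of Theorem 1

Lemma 1 gives $0\le\omega<\delta$. It also allows both $\gamma=0$ and $\gamma=\delta-\omega$ in Theorem 2. By (7), these choices give the lower bounds in (b) and (c), respectively. Theorem 3 gives the upper bounds, since some realization has risk at most the expectation.

For (a), the MUB limit follows from (7) and (8) with $\gamma=0$.

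Now let $Q$ have a node set closed under negation. Replacing $K_L$ by its even part cannot increase the risk. On even functions, $Q$ acts as a rule with at most $N/2$ nodes. The even part of $K_L$ satisfies the hypotheses of Theorem 2 with $\gamma=0$. It has the same $a_4$, and $(S+\delta)/2$ in place of $S$. Applying (7) with $N/2$ nodes gives
$$\frac N2\,\mathcal D(Q)\ge\frac{S+\delta}2-\alpha a_4-o(1),$$
which is the bound in (a). ∎

## 4. Quantitative consequences

### 4.1 Gains across depth

**Table 1.** Limiting ratio of MUB risk to optimal risk. The columns for $\alpha=1/4$ and $\alpha=1/2$ evaluate the exact limit. The last column is an upper bound.

| Depth | $a_4$ | $S$ | $\delta$ | $\alpha=1/4$ | $\alpha=1/2$ | $\alpha=1$, at most |
|---|---|---|---|---|---|---|
| 1 | 0.0133 | 0.0225 | 0.0225 | 2.417 | 3.430 | 2 |
| 2 | 0.0159 | 0.0376 | 0.0174 | 1.587 | 1.803 | 1.251 |
| 4 | 0.0197 | 0.0585 | 0.0153 | 1.315 | 1.395 | 1.057 |
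| 8 | 0.0138 | 0.0594 | 0.0091 | 1.173 | 1.199 | 1.014 |
| 16 | 0.0056 | 0.0392 | 0.0034 | 1.093 | 1.101 | 1.005 |
| 32 | 0.00150 | 0.0183 | 0.00086 | **1.049** | **1.052** | **1.002** |

At depth one, the factor 2 in the last column is attained. Average two independent uniform rotations of the optimal rule for $\alpha=1/2$. The cross term has mean zero, so $N\,\mathbb E\mathcal D\to S-a_4=M(1)/2$.

### 4.2 Dimension 256 and depth 32

At $N=d^2/2$ the gain is visible without repair nodes. Take any $d/2$ flat MUBs, such as the 128 bases of [1]. Keep the vector on each line whose first coordinate is positive, then randomize the sign of that coordinate.

Before randomization, the vectors of each basis sum to $\sqrt d$ times the first coordinate vector. Each node therefore has inner product $\pm d^{-1/2}$ with exactly $(d\pm\sqrt d)/2$ nodes of every other basis. With $\widetilde K(t)=\tfrac12\big(K(t)+K(t-2/d)\big)$, this gives the exact formula
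$$N\,\mathbb E\mathcal D=K(1)+(d-1)\widetilde K(0)+\Big(\frac d2-1\Big)\sum_\pm\frac{d\pm\sqrt d}2\,\widetilde K(\pm d^{-1/2})-Nq. \tag{14}$$

**Table 2.** Numerical values of $N\mathcal D$ at $d=256$ and $L=32$, from (5), (8) and (14).

| Nodes | Antipodal MUB | One-signed rule | Lower bound for all rules |
|---|---|---|---|
| 32,768 | 0.01761 | **0.01682** | 0.01674 |
| 65,536 | 0.01610 | – | 0.01605 |

At half the budget, the one-signed rule beats the 64-basis antipodal rule by a factor of about 1.047 and is within about 0.5% of the optimum. At the full budget, changing nodes, reweighting and adding gradients can together gain only about 0.3%.

### 4.3 Sums of distances

Theorems 2 and 3 also apply to every nonzero kernel in $\mathcal A$. Take
$$K(t)=2-\sqrt{2-2t}=2-2\sqrt{1-(1+t)/2}.$$
Here $S=5\sqrt2/16$ and $a_4=5\sqrt2/128$. Let $W_d$ be the mean distance between two uniform points of the sphere. The risk of an equal-weight rule is $W_d-N^{-2}\sum_{i,j}|u_i-u_j|$, so the two theorems give the following.

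**Corollary.** *Let $d=4^m\to\infty$ and $N/d^2\to\alpha\in(0,1/2]$. Then*
$$\max_{u_1,\dots,u_N\in S^{d-1}}\sum_{i,j}|u_i-u_j|=N^2W_d-\frac{5\sqrt2}{16}\Big(1-\frac\alpha4\Big)N+o(N).$$

## 5. Limitations and next questions

1. **Upper half of the range.** The bounds do not meet for $1/2<\alpha<1$. At $\alpha=1$ we determine the optimum only for depth one.
2. **Dimension.** Theorem 2 holds for all $d\ge2$. The matching construction needs $d=4^m$.
3. **Convergence.** The repair estimates converge slowly and give no guarantee at $d=256$. Formula (14) does not use them.
4. **Model.** Finite width, the first-layer correction of [1], and the cost of propagating a node are not covered.

Since $\delta>\omega$, Theorem 1(c) shows that the formula in (b) fails for every $\alpha\in(1/2,1]$. Finding its replacement is the main open question.

## 6. Reproducibility

No theorem depends on numerical computation. The tables are rounded evaluations and are not interval-certified. They were obtained by iterating the Taylor coefficients of (1) through degree five and using
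$$S=1-a_0-a_1-a_2-a_3,\qquad\delta=K_{L-1}(0)-a_0+a_1-a_2+a_3.$$
The small sixth-order finite-dimension correction in Table 2 was estimated and checked against the MUB-128 risk $2.45629\times10^{-7}$ reported in [1].

## 7. Conclusion

In dimensions $4^m\to\infty$, with $N\sim\alpha d^2$ nodes and $0<\alpha\le1$, the MUB rule is asymptotically best among antipodal rules at every fixed depth. For $\alpha<1$, the antipodal restriction itself costs a constant factor. For $\alpha\le1/2$ the excess risk is exactly $(\delta+o(1))/N$, and an equal-weight rule removes all of it.

> **Design rule.** When the budget is at most half of a full Kerdock rule, use each line once and cancel the third moment separately.
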